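# A Short Proof of the Primal-Dual Convergence Rate of the Similar Triangles Method in Combined Network Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the combined model of trip distribution, modal split and traffic assignment, with either Beckmann or stable dynamics assignment. Kubentayeva et al. (2023) bounded the number of iterations that the universal method of similar triangles, run with an inexact oracle, needs to find an approximate equilibrium. We give a short self-contained proof of their theorem, for the same algorithm and with the same constants. One number attached to each line-search trial controls both the acceptance test and the duality gap. The three upper bounds of the theorem follow by evaluating one inequality at three points.

**Keywords:** combined model, capacity constraints, universal gradient method, inexact oracle, duality gap

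## 1 Introduction

Combined models describe the choice of destinations, travel modes and routes by a single convex program (Evans, 1976; Abrahamsson and Lundqvist, 1999). Congestion enters through flow-dependent link costs (Beckmann et al., 1956) or through hard capacities, as in the stable dynamics model (Nesterov and de Palma, 2003).

The dual programs are non-smooth and can be solved by universal gradient methods (Nesterov, 2015), in particular by the universal method of similar triangles, USTM (Gasnikov and Nesterov, 2018). Universal methods with inexact oracles were studied by Gasnikov et al. (2015) and Kamzolov et al. (2017), and primal-dual versions by Yurtsever et al. (2015) and Tyurin (2019). Kubentayeva and Gasnikov (2021) analysed USTM for traffic assignment with fixed demand, where the oracle is exact.

Our subject is the convergence theorem for the combined model, Theorem 3.4 of Kubentayeva et al. (2023). Theirs is the only proof of it that we know. It computes the superdifferential of the nested cost and proves an inexact estimate-sequence lemma by expanding inner products. It then imports a growth bound for the step sizes from the exact-oracle analysis. For stable dynamics it also invokes strong duality and solves a quadratic inequality.

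Our **main contributions** are these:

- We prove the theorem directly for the Lagrangian. The estimate-sequence step becomes the sum of two one-line inequalities, and the conclusions follow by substitution. The proof needs no subdifferential calculus, strong duality or imported convergence result.
- We account for an oracle error term that the original line-search analysis omits (Subsection 3.3). The constants survive because a short step also makes a smaller error.

Several ingredients are borrowed. The potential is the estimate function of Nesterov (2005) and Gasnikov and Nesterov (2018). Handling a linearization together with the composite term as one convex function follows Tseng (2008). Absorbing non-smoothness by Young's inequality is as in Lan (2012) and Nesterov (2015). Approximate minimizers of a Lagrangian serve as an inexact oracle in Devolder et al. (2014). Bounding infeasibility by testing on an enlarged dual ball is standard (Nemirovski et al., 2010; Gladin et al., 2023). The test point for the Beckmann model is that of Kubentayeva and Gasnikov (2021).

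Section 2 recalls the model and its saddle-point form. Section 3 describes the method, proves the theorem and compares the line-search analysis with the original one.

## 2 Problem statement

The model is that of Kubentayeva et al. (2023). We write $P$ and $D$ for their $P_3$ and $D_3'$. To avoid clashes of notation, the logit parameters are called $\theta_a$ and the largest number of links in a simple path is called $n$. All norms are Euclidean.

### 2.1 Route Assignment Models

Each link $e$ of a directed network has a free-flow time $\bar t_e>0$ and a capacity $\bar f_e>0$. Let $f\ge0$ denote link flows and $t\ge\bar t$ link travel times.

**Beckmann model.** For parameters $\rho,\mu>0$, put
$$
\tau_e(f_e)=\bar t_e\Bigl(1+\rho\,(f_e/\bar f_e)^{1/\mu}\Bigr),\qquad
\sigma_e(f_e)=\int_0^{f_e}\tau_e(g)\,dg,\qquad
h(t)=\sum_e\sup_{g\ge0}\{t_eg-\sigma_e(g)\}.
$$
Since $\sigma_e$ is convex with derivative $\tau_e$,
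$$
\langle f,t\rangle-h(t)\le\sum_e\sigma_e(f_e),\quad\text{with equality at } t=\tau(f). \tag{1}
$$

**Stable dynamics model.** Here admissible flows satisfy $f\le\bar f$, and we put $\sigma_e(f_e)=\bar t_ef_e$ and $h(t)=\langle\bar f,t-\bar t\rangle$. For every $f$, admissible or not,
$$
\langle f,t\rangle-h(t)=\sum_e\sigma_e(f_e)+\langle f-\bar f,\,t-\bar t\rangle. \tag{2}
$$

In both models $h$ is convex and continuous on $\{t\ge\bar t\}$.

### 2.2 Trip Distribution with Modal Split

Let $d_{ij}^{ram}\ge0$ count the trips from zone $i$ to zone $j$ with purpose $r$, agent type $a$ and mode $m$. Unavailable choices are omitted from all sums. The totals $d_{ij}^{ra}=\sum_m d_{ij}^{ram}$ must lie in the polytope
$$
\Pi=\Bigl\{(d_{ij}^{ra})\ge0:\ \sum_jd_{ij}^{ra}=l_i^{ra},\ \ \sum_{i,a}d_{ij}^{ra}=w_j^r\Bigr\},
$$
which is assumed non-empty. The number of agents is $N=\sum_{i,r,a}l_i^{ra}>0$. For parameters $\gamma_r,\theta_a>0$ and $\beta_{am}$, the entropy term is
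$$
H(d)=\sum_{i,j,r,a}\frac{d_{ij}^{ra}\ln d_{ij}^{ra}}{\gamma_r}
+\sum_{i,j,r,a,m}\frac{d_{ij}^{ram}}{\theta_a}\Bigl(\ln\frac{d_{ij}^{ram}}{d_{ij}^{ra}}+\beta_{am}\Bigr).
$$
It is convex, because $x\ln x$ and its perspective $x\ln(x/y)$ are convex.

Given travel costs $T_{ij}^m$, the composite costs and the logit probabilities are
$$
T_{ij}^a=-\frac1{\theta_a}\ln\sum_m e^{-\theta_aT_{ij}^m-\beta_{am}},\qquad
p_{ij}^{am}=e^{\theta_a(T_{ij}^a-T_{ij}^m)-\beta_{am}},
$$
so that $\sum_mp_{ij}^{am}=1$. The trip distribution problem is
$$
E(d,T)=\sum_{i,j,r,a}d_{ij}^{ra}\Bigl(T_{ij}^a+\frac{\ln d_{ij}^{ra}}{\gamma_r}\Bigr)\longrightarrow\min_{d\in\Pi}. \tag{E}
$$

### 2.3 Combined Problem

A *plan* $z$ consists of trips $d_{ij}^{ram}$ with totals in $\Pi$, together with link flows $f_e^m$ obtained by distributing these trips over simple paths of the corresponding modes. Its flow vector is $f=\sum_mf^m$. Plans form a polytope $Z$. They are not required to respect capacities.

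Let $c_e^m$ be the fixed cost of link $e$ for mode $m$, and let $T_{ij}^m(t)$ be the shortest-path cost for the link costs $t_e+c_e^m$. A link of constant cost, such as a transit link, needs no dual variable: its cost goes into $c_e^m$, and its coordinate is dropped from $t$ and $f$.

With $G(z)=H(d)+\sum_{e,m}c_e^mf_e^m$, the primal objective, the dual objective and the Lagrangian are
$$
P(z)=G(z)+\sum_e\sigma_e(f_e),\qquad D(t)=\min_{d\in\Pi}E(d,T(t))-h(t),
$$
$$
S(z,t)=G(z)+\langle f,t\rangle-h(t).
$$
The function $S$ is convex in $z$ and concave in $t$. Substituting the definition of $p_{ij}^{am}$ gives
$$
S(z,t)+h(t)-E(d,T(t))
=\Bigl[\sum_{e,m}(t_e+c_e^m)f_e^m-\sum_{i,j,r,a,m}d_{ij}^{ram}T_{ij}^m(t)\Bigr]
+\sum_{i,j,r,a,m}\frac{d_{ij}^{ram}}{\theta_a}\ln\frac{d_{ij}^{ram}}{d_{ij}^{ra}p_{ij}^{am}}. \tag{3}
$$
The bracket is non-negative and vanishes when only shortest paths are used. The last sum is non-negative by Gibbs' inequality and vanishes for the logit split $d_{ij}^{ram}=d_{ij}^{ra}p_{ij}^{am}$. Hence
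$$
D(t)=\min_{z\in Z}S(z,t). \tag{4}
$$

## 3 Dual approach to the combined model

### 3.1 Dual Method

USTM minimizes $-D=\Phi+h$ over $t\ge\bar t$, where $\Phi(t)=-\min_{d\in\Pi}E(d,T(t))$.

At a point $y$, the oracle finds $\tilde d\in\Pi$ that solves (E) for the costs $T(y)$ to within $\delta$. It splits $\tilde d$ by the logit probabilities and loads the trips on shortest paths. This produces a plan $z$ with flow vector $f$, and the oracle reports $\tilde\Phi(y)=-E(\tilde d,T(y))$ and $\tilde\nabla\Phi(y)=-f$. The right side of (3) vanishes at $(z,y)$, so
$$
S(z,y)\le D(y)+\delta,\qquad
\tilde\Phi(y)+\langle\tilde\nabla\Phi(y),t-y\rangle+h(t)=-S(z,t)\quad\text{for all } t\ge\bar t. \tag{5}
$$

**Algorithm 1 (USTM).** Given $L_0>0$ and $\varepsilon>0$, set $u^0=t^0=\bar t$, $A_0=0$ and $\phi_0(t)=\frac12\|t-\bar t\|^2$. At iteration $k=0,1,\dots$, run the following *trial* for $L=L_k/2,\ L_k,\ 2L_k,\dots$ until one is accepted.

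1. Let $\alpha>0$ solve $L\alpha^2=A_k+\alpha$. Put $A=A_k+\alpha$ and $y=(\alpha u^k+A_kt^k)/A$.
2. Call the oracle at $y$, obtaining a plan $z$. Put
$$
\phi(t)=\phi_k(t)+\alpha\bigl[\tilde\Phi(y)+\langle\tilde\nabla\Phi(y),t-y\rangle+h(t)\bigr],
$$
$$
u^+=\operatorname*{arg\,min}_{t\ge\bar t}\phi(t),\qquad t^+=(\alpha u^++A_kt^k)/A.
$$
3. Call the oracle at $t^+$, obtaining a plan $z^+$. Accept if
$$
\tilde\Phi(t^+)\le\tilde\Phi(y)+\langle\tilde\nabla\Phi(y),t^+-y\rangle+\frac L2\|t^+-y\|^2+\frac{\varepsilon\alpha}{2A}.
$$

The accepted $L,\alpha,A,\phi,u^+,t^+,z$ become $L_{k+1},\alpha_{k+1},A_{k+1},\phi_{k+1},u^{k+1},t^{k+1},z^{k+1}$.

After $K$ iterations the output is $t^K$ and the averaged plan
$$
\hat z^K=\frac1{A_K}\sum_{k=1}^K\alpha_kz^k\in Z,
$$
whose trips and flows are $\hat d^K$ and $\hat f^K$.

### 3.2 Convergence Analysis

Put
$$
M=\sqrt{2n}\,N,\qquad \eta=\frac{\varepsilon}{2M^2}.
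$$
Throughout we make the assumptions of the original theorem: $L_0\le M^2/\varepsilon$, and the oracle calls of each trial have accuracy $\delta=\varepsilon\alpha/(4A)$. The ratio $\alpha/A$ decreases from trial to trial within an iteration. So the assumption also holds if all calls of iteration $k$ have the accuracy $\delta_k=\varepsilon\alpha_{k+1}/(4A_{k+1})$ of the accepted trial.

The flow vector of a plan is a non-negative combination, of total weight $N$, of $0$–$1$ vectors with at most $n$ ones. Thus the flow vectors $f,f'$ of any two plans satisfy
$$
0\le f_e\le N,\qquad \|f\|\le M/\sqrt2,\qquad \|f-f'\|\le M, \tag{6}
$$
where the last bound uses $\langle f,f'\rangle\ge0$.

We attach to each trial its *excess*
$$
\xi=A\bigl[S(z,t^+)-D(t^+)\bigr]-\tfrac12s^2,\qquad\text{where } s=\|u^+-u^k\|.
$$
The first lemma shows how the excess governs the line search.

**Lemma 3.1.** *In every trial,*
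$$
\alpha\le\eta\ \Longrightarrow\ \xi\le\tfrac12\varepsilon\alpha\ \Longrightarrow\ \text{the trial is accepted}\ \Longrightarrow\ \xi\le\tfrac34\varepsilon\alpha.
$$
*For $k=0$ the first condition can be relaxed to $\alpha\le2\eta$.*

*Proof.* We have $A(t^+-y)=\alpha(u^+-u^k)$ and $L\alpha^2=A$. By (5), the test multiplied by $A$ therefore reads
$$
A\bigl[S(z,t^+)-S(z^+,t^+)\bigr]-\tfrac12s^2\le\tfrac12\varepsilon\alpha.
$$
Since $D(t^+)\le S(z^+,t^+)\le D(t^+)+\delta$, the left side lies between $\xi-\varepsilon\alpha/4$ and $\xi$. This proves the last two implications.

For the first, let $z'$ be a plan with $S(z',t^+)=D(t^+)$, and let $f'$ be its flow vector. By (4) and (5),
$$
S(z,t^+)-D(t^+)=S(z,y)-S(z',y)+\langle f-f',t^+-y\rangle\le\delta+\langle f-f',t^+-y\rangle.
$$
With (6) this gives
$$
\xi\le\tfrac14\varepsilon\alpha+\alpha Ms-\tfrac12s^2\le\tfrac14\varepsilon\alpha+\tfrac12\alpha^2M^2=\tfrac14\varepsilon\alpha\,(1+\alpha/\eta).
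$$
If $k=0$, then $y=\bar t\le t^+$, so $\langle f',t^+-y\rangle\ge0$ and $f'$ can be dropped. This replaces $M$ by $M/\sqrt2$, and hence $\eta$ by $2\eta$. ∎

Since $\alpha\to0$ as $L\to\infty$, every line search terminates. The next lemma shows that the accepted steps are not much shorter than $\eta$.

**Lemma 3.2.** *For all $k\ge1$, we have $\alpha_k\ge\eta/2$ and $A_k\ge2k\eta/3$.*

*Proof.* At iteration $0$ the trial steps start from $2/L_0\ge4\eta$ and are halved, and only steps larger than $2\eta$ can be rejected. So $\alpha_1\ge\eta$.

At iteration $k$, a trial with step $\alpha$ has $L=\lambda_k(\alpha):=(A_k+\alpha)/\alpha^2$, a strictly decreasing function of $\alpha$. We claim that
$$
\lambda_k(\alpha_{k+1})=L_{k+1}\le2\lambda_k(\eta).
$$
For $k=0$ this follows from $\alpha_1\ge\eta$. Let $k\ge1$. If the first trial is accepted, then $L_{k+1}=L_k/2\le\lambda_{k-1}(\eta)\le\lambda_k(\eta)$ by induction. Otherwise the trial with $L=L_{k+1}/2$ was rejected, so its step exceeded $\eta$ and $L_{k+1}/2<\lambda_k(\eta)$. This proves the claim.

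Now
$$
\lambda_k(\eta/2)-2\lambda_k(\eta)=\frac{2A_k}{\eta^2},\qquad
\lambda_k(2\eta/3)-2\lambda_k(\eta)=\frac{A_k-2\eta}{4\eta^2}.
$$
Hence $\alpha_{k+1}\ge\eta/2$ always, and $\alpha_{k+1}\ge2\eta/3$ once $A_k\ge2\eta$. Thus $A_1\ge\eta$, $A_2\ge3\eta/2$, $A_3\ge2\eta$, and every later step is at least $2\eta/3$. ∎

Summing the excesses of the accepted trials gives the inequality behind all three upper bounds.

**Lemma 3.3.** *For all $K\ge1$ and $t\ge\bar t$,*
$$
S(\hat z^K,t)-D(t^K)\le\varepsilon+\frac1{2A_K}\Bigl(\|t-\bar t\|^2-\frac{K\varepsilon^2}{4M^2}\Bigr). \tag{7}
$$

*Proof.* Let $V_k=\phi_k(u^k)+A_kD(t^k)$, so that $V_0=0$. Consider the accepted trial of iteration $k$. By (5), $\phi_{k+1}=\phi_k-\alpha S(z,\cdot)$. The function $\phi_k$ is $1$-strongly convex with minimizer $u^k$ on $\{t\ge\bar t\}$, and $S(z,\cdot)$ is a concave majorant of $D$. These two facts give, respectively,
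$$
\begin{aligned}
\phi_{k+1}(u^+)&\ge\phi_k(u^k)+\tfrac12s^2-\alpha S(z,u^+),\\
A\,S(z,t^+)&\ge A_kD(t^k)+\alpha S(z,u^+).
\end{aligned}
$$
Their sum is $V_{k+1}\ge V_k-\xi$.

By Lemmas 3.1 and 3.2, either $\alpha\ge\eta$ and $\xi\le\frac34\varepsilon\alpha$, or $\eta/2\le\alpha<\eta$ and $\xi\le\frac12\varepsilon\alpha$. In both cases
$$
\xi\le\varepsilon\alpha-\frac{\varepsilon\eta}4=\varepsilon\alpha-\frac{\varepsilon^2}{8M^2}. \tag{8}
$$
We sum over the iterations, and then use $\phi_K(u^K)\le\phi_K(t)$ and the convexity of $S(\cdot,t)$:
$$
\frac{K\varepsilon^2}{8M^2}-\varepsilon A_K\le V_K\le\tfrac12\|t-\bar t\|^2-A_KS(\hat z^K,t)+A_KD(t^K).
$$
This is (7). ∎

We can now prove the theorem of Kubentayeva et al. (2023).

**Theorem 3.4.** *Run Algorithm 1 from $t^0=\bar t$ with $L_0\le M^2/\varepsilon$, solving problem (E) in each trial with accuracy $\varepsilon\alpha/(4A)$. Let $K$ be a positive integer.*

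*In the Beckmann model, put $\tilde R^2=\rho^2N^{2/\mu}\sum_e\bar t_e^{\,2}/\bar f_e^{\,2/\mu}$. If $K\ge4(M\tilde R/\varepsilon)^2$, then*
$$
0\le P(\hat z^K)-D(t^K)\le\varepsilon.
$$

*In the stable dynamics model, let $t^*$ maximize $D$ over $t\ge\bar t$, and put $R=\|t^*-\bar t\|$. If $K\ge4(MR/\varepsilon)^2$, then*
$$
0\le P(\hat z^K)-D(t^K)+\bigl\langle(\hat f^K-\bar f)_+,\,t^*-\bar t\bigr\rangle\le\varepsilon,
\qquad
\bigl\|(\hat f^K-\bar f)_+\bigr\|\le\frac{2\varepsilon}R,
$$
*where the last bound is read as $+\infty$ if $R=0$.*

*Proof.* Write $\hat z=\hat z^K$ and $\hat f=\hat f^K$.

*Beckmann model.* By (1) and (4), $P(\hat z)\ge S(\hat z,t^K)\ge D(t^K)$. Take $t=\tau(\hat f)$. Then $S(\hat z,t)=P(\hat z)$ by (1), and $\|t-\bar t\|\le\tilde R$ because $\hat f_e\le N$. So (7) gives $P(\hat z)-D(t^K)\le\varepsilon$.

*Stable dynamics model, duality gap.* Put $v=(\hat f-\bar f)_+$. Take $t_e=t_e^*$ where $v_e>0$, and $t_e=\bar t_e$ elsewhere. By (2) and (4),
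$$
P(\hat z)+\langle v,t^*-\bar t\rangle=S(\hat z,t)\ge S(\hat z,t^*)\ge D(t^*)\ge D(t^K). \tag{9}
$$
This is the lower bound. Since $\|t-\bar t\|\le R$, inequality (7) gives the upper bound.

*Stable dynamics model, capacity violation.* We may assume $R>0$ and $v\ne0$. Take $t=t^*+2Rv/\|v\|$, so that $t\ge\bar t$ and $\|t-\bar t\|\le3R$. By (2) and (9),
$$
S(\hat z,t)=S(\hat z,t^*)+2R\|v\|\ge D(t^K)+2R\|v\|.
$$
Lemma 3.2 gives $A_K\ge K\varepsilon/(3M^2)\ge4R^2/(3\varepsilon)$. Hence (7) yields
$$
2R\|v\|\le\varepsilon+\frac{9R^2-R^2}{2A_K}\le4\varepsilon. \qquad ∎
$$

### 3.3 The Oracle Error in the Line Search

The original proof of the theorem starts from the inequality
$$
\tilde\Phi(t^+)\le\tilde\Phi(y)+\langle\tilde\nabla\Phi(y),t^+-y\rangle+M\|t^+-y\|
$$
and then quotes the exact-oracle estimate $A_k\ge k\varepsilon/(2M^2)$. For an inexact oracle, the right side needs an additional term $\delta$. Indeed, the oracle may use its whole tolerance at $y$ and be exact at $t^+$, however close the two points are.

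With this term restored, the usual doubling argument gives only $A_k\ge k\varepsilon/(4M^2)$. Charging every step an error of $\frac34\varepsilon\alpha$, as the original proof does, would then double $K$. Inequality (8) avoids this loss, because a step shorter than $\eta$ has excess at most $\frac12\varepsilon\alpha$.

The clause for $k=0$ in Lemma 3.1 and the bound $A_k\ge2k\eta/3$ are needed only to match the constant $2$ in the capacity estimate. With $A_K\ge K\eta/2$ alone, the same proof gives both duality-gap bounds unchanged and $\|v\|\le5\varepsilon/(2R)$.
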